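# The Finite-Sample Price of Modeling the Input

Claude

*Autonomous unpublished manuscript*

## Abstract

In a well-specified exponential family, the generative estimator is asymptotically at least as accurate as the discriminative one. We ask how much worse it can be at a given sample size $n$. Fix any conditional model with $d\ge3$ bounded features, and suppose that modeling the input multiplies the information by at most $\kappa$. We show that the worst-case excess log-loss of the generative estimator, at fixed confidence, is $(\frac{d-2}{8}+o(1))\frac{\log\kappa}{n}$. For unequal gains $\kappa_1\ge\dots\ge\kappa_d$, it has order $(\log\kappa_3+\log\log\kappa_2)/n$, however large $\kappa_1$ is. Giving the input likelihood weight $\lambda$ multiplies these penalties by $\lambda$, which determines the hybrid estimators that are uniformly safe.

## 1. Introduction

A conditional model of outputs given inputs can be trained alone or as part of a joint model. Liang and Jordan (2008) treated both choices as composite likelihoods (Lindsay, 1988) in one exponential family. They proved that if the family is correct, the joint (generative) estimator has the smaller asymptotic variance. The size of this advantage is described by the eigenvalues of the joint information relative to the conditional information. We call these eigenvalues the *gains*.

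Generative training is usually recommended for small samples, on the evidence of particular models (Efron, 1975; Ng & Jordan, 2002). An asymptotic ordering need not hold for small samples, however. In the well-specified tagging experiment of Liang and Jordan (their Table 2(b)), pseudolikelihood has lower test loss than the full conditional likelihood, the reverse of their asymptotic ordering. This suggests a question about the generative estimator as well: *how much can a correct model of the input hurt prediction, and how is the harm related to the promised gain?*

Existing finite-sample theory gives only upper bounds. Results that recover the asymptotic rate require control of higher moments or derivatives (Kakade et al., 2010; Spokoiny, 2012; Ostrovskii & Bach, 2021), which the gains do not supply. Strong convexity alone gives a bound proportional to the feature variance, and hence linear in the gains (see Le Priol et al., 2021). Covering arguments for likelihood ratios (Wong & Shen, 1995; Brinda & Klusowski, 2018) can be adapted to give a logarithmic bound, but they do not say whether any penalty is real. Maximum likelihood is known to fail in suitably constructed models (Le Cam, 1990; Birgé, 2006). We know of no earlier work that determines its worst case in terms of the gains.

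We fix the conditional model and the true distribution, and range over the joint exponential families compatible with both. Our analysis has two main conclusions. First, if all gains are at most $\kappa$ and the input likelihood has weight $\lambda\in[0,1]$, then the worst-case value of $\sqrt{2n\times\text{excess log-loss}}$, at fixed confidence, is

$$\tfrac12\sqrt{\lambda(d-2)\log\kappa}+O(1).$$

This holds uniformly in $\lambda$, $\kappa$ and $n\gtrsim\log^3\kappa$. Second, the directions of gain are priced very differently. The largest gain is free, the second costs an iterated logarithm, and the third costs a logarithm.

## 2. Exponential Family Estimators

Let $p^*$ be the true distribution of $(X,Y)$. We fix a well-specified conditional model

$$p_\theta(y\mid x)\propto p^*(y\mid x)\exp\{\theta\cdot\psi(x,y)\},\qquad\theta\in\mathbb R^d,\quad d\ge3,$$

where $\mathbb E(\psi\mid X)=0$, $\operatorname{var}\psi=I$ and $|\psi|\le B$. Any identifiable, well-specified logistic regression or conditional random field with bounded features takes this form after centering and an affine change of parameters.

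For the lower bounds we assume that $X$ has no atoms. This can always be arranged by appending an independent uniform variable to the input.

### 2.1. Completions and Hybrid Estimators

Features that depend only on the input cancel from the conditional model. Each bounded function $\tau:\mathcal X\to\mathbb R^d$ therefore defines a *completion*

$$p_\theta(x,y)=p^*(x,y)\exp\{\theta\cdot(\psi(x,y)+\tau(x))-A(\theta)\}.$$

All completions are well-specified, with true parameter $0$, and all have the same conditionals. Adding a constant to $\tau$ changes nothing.

The conditional information is $I$ and the joint information is $I+\operatorname{var}\tau$, so the gains are the eigenvalues of the latter. For $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_d)$ with $\kappa_1\ge\dots\ge\kappa_d\ge2$, let $\mathcal T(\boldsymbol\kappa)$ be the set of completions whose $i$th largest gain is at most $\kappa_i$ for each $i$.

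Given $n$ independent observations, the hybrid estimator (Bouchard & Triggs, 2004; McCallum et al., 2006) is

$$\hat\theta_\lambda=\operatorname*{argmax}_\theta\ \hat{\mathbb E}\big[\lambda\log p_\theta(X,Y)+(1-\lambda)\log p_\theta(Y\mid X)\big],$$

where $\hat{\mathbb E}$ is the sample average. It is generative at $\lambda=1$. At $\lambda=0$ it is discriminative and does not depend on $\tau$.

### 2.2. Prediction and Evaluation

The risk is $\mathcal R(\theta)=\mathbb E[-\log p_\theta(Y\mid X)]$. We measure the estimation error on the scale

$$\mathcal E_\lambda=\sqrt{2n\,(\mathcal R(\hat\theta_\lambda)-\mathcal R(0))}.$$

If there are several maximizers we take the worst, and if there is none we set $\mathcal E_\lambda=\infty$. Fix $\delta\in(0,\frac14]$. Our object of study is the worst-case quantile

$$\mathcal W_\lambda(n,\boldsymbol\kappa)=\inf\{t:\ \mathbb P(\mathcal E_\lambda>t)\le\delta\text{ for every }\tau\in\mathcal T(\boldsymbol\kappa)\}.$$

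We will bound it in terms of

$$L_-=\max_{3\le d'\le d}\frac{d'-2}{4}\log\kappa_{d'}+\log\log(e\kappa_2),$$

$$L_+=\min\Big\{\frac{d-2}{4}\log\kappa_1,\ \ \frac12\sum_{i\ge3}\log\kappa_i+\log\log(e\kappa_2)\Big\}.$$

Throughout, $C$ denotes a constant that depends only on $d$, $B$ and the failure probability in question. Its value may change from line to line.

## 3. Finite-Sample Analysis

We first study an idealized problem in which the conditional log-likelihood is replaced by a quadratic (Sections 3.1 and 3.2). We then transfer the results to the risk (Section 3.3) and compare estimators (Section 3.4).

Let $U$ be a bounded random vector in $\mathbb R^d$ with law $\mu$. It will play the role of the normalized sum of the input features. Table 1 defines the associated quantities. The variables $F(U)$ and $\rho(U)$ are unchanged if $U$ is translated or rotated.

| Symbol | Definition | Meaning |
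|---|---|---|
| $\Lambda(h)$ | $\log\mathbb E e^{h\cdot U}$ | log-partition function |
| $\ell_u(h)$ | $h\cdot u-\Lambda(h)$ | log-likelihood ratio |
| $\mu_h(dw)$ | $e^{\ell_w(h)}\mu(dw)$ | tilted probability law |
| $a_h(u)$ | $\ell_u(h)-\frac12\lvert h\rvert^2$ | idealized criterion |
| $F(u)$, $\pi(u)$ | maximum and maximizer of $a_h(u)$ over $h$ | value and estimate |
| $\Phi_h(u)$ | $F(u)-a_h(u)$ | suboptimality of $h$ |
| $\rho(U)$ | $\lvert\pi(U)\rvert$ | parameter error |

*Table 1. Notation for the idealized problem.*

We begin with some standard convex analysis (Moreau, 1965).

**Lemma 1.**

*(a) $F$ is convex, nonnegative and coercive. Its gradient is $\pi$, which is 1-Lipschitz, and $\nabla\Lambda(\pi(u))=u-\pi(u)$.*

*(b) $\Phi_h(u)\ge\frac12|\pi(u)-h|^2$, and $\sqrt{2\Phi_h}$ is 1-Lipschitz. In particular, this holds for $\Phi_0=F$.*

*(c) For every line in $\mathbb R^d$ and every $s\in\mathbb R$, there are two parameters $h,h'$ such that $\max(a_h,a_{h'})\ge s$ at all points of the line where $F\ge s$.*

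*Proof.* $F$ is the conjugate of the finite, 1-strongly convex function $\Lambda+\frac12|\cdot|^2$. This gives (a) and the inequality in (b). The Lipschitz claim follows because $\nabla\Phi_h=\pi-h$.

For (c), note that $a_{\pi(u)}$ is the tangent plane of $F$ at $u$. If $F\ge s$ on the whole line, take the tangent at a minimizer on the line. Otherwise take the tangents at the two points where $F=s$. □

### 3.1. Upper Bounds for the Parameters

In this section we assume that the $i$th largest eigenvalue of $\operatorname{var}U$ is at most $\kappa_i$, and we fix $\varepsilon\in(0,1)$. After translating and rotating, $\mathbb EU=0$ and $\mathbb EU_i^2\le\kappa_i$.

By Chebyshev's inequality, $U$ lies in the *box* $\{u:|u_i|\le R_i\text{ for all }i\}$ with probability at least $1-\varepsilon/2$, under either of two choices:

- **(A)** $R_1=\infty$, and $R_i=\sqrt{2d\kappa_i/\varepsilon}$ for $i\ge2$.
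- **(B)** $R_i=\sqrt{2d\kappa_1/\varepsilon}$ for all $i$.

The usual covering argument gives a crude bound, which we will need in Section 3.3.

**Lemma 2.** *With probability at least $1-\varepsilon$, $F(U)\le C\log\kappa_2$.*

*Proof.* Use box (A). Choose at most $C\kappa_2^{d/2}$ lines parallel to the first axis so that each $u$ in the box is within distance 1 of a point $u^\circ$ on one of them. Let $s>0$. If $F(u)\ge2s+1$, then $F(u^\circ)\ge s$ by Lemma 1(b). One of the two parameters that Lemma 1(c) attaches to this line then satisfies

$$\ell_u(h)=a_h(u^\circ)+\tfrac12|h|^2+h\cdot(u-u^\circ)\ge s-\tfrac12 .$$

Since $\mathbb Ee^{\ell_U(h)}=1$, the union of these events has probability at most $C\kappa_2^{d/2}e^{-s}$. Take $s=C\log\kappa_2$. □

The following theorem is the main upper bound.

**Theorem 1** (Upper bound on the parameter error). *With probability at least $1-\varepsilon$, $\rho(U)\le\sqrt{L_+}+C$.*

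It helps to see in advance where two dimensions are saved. A covering argument pays for every tangent plane needed to approximate $F$. We instead draw an auxiliary sample $w$ from the *fitted* law. This sample nearly determines one coordinate of the data, up to a direction in which $F$ is almost affine. It also nearly determines the level of $F$. We then pay only for a level set inside a hyperplane, which has dimension $d-2$.

The proof uses two lemmas. The first counts tangent planes on such a level set. Its part (B) adapts the approximation of convex bodies due to Dudley (1974) and Bronshtein and Ivanov (1975).

**Lemma 3.** *Let $t\ge6$, let $g\in\mathbb R$, and let $j\ge0$ be an integer. Define*

$$E_{g,j}=\{u:\ u_2=g,\ \ |u_i|\le2R_i\ (i\ne2),\ \ j\le F(u)<j+1,\ \ |\pi(u)|\le t+2\}.$$

*There is a set $Z_{g,j}$ of at most $N$ parameters such that each $u\in E_{g,j}$ has $\Phi_\zeta(u)\le8$ for some $\zeta\in Z_{g,j}$. Here $N=C\prod_{i\ge3}(tR_i)$ under (A), and $N=C(tR_1)^{(d-2)/2}$ under (B).*

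*Proof.* (A) Choose $C\prod_{i\ge3}(tR_i)$ lines parallel to the first axis so that each $u\in E_{g,j}$ is within $1/(t+2)$ of a point $u^\circ$ on one of them. Then $j-2\le F(u^\circ)\le j+3$. Lemma 1(c) with $s=j-2$ gives two parameters per line, one of which has $\Phi_\zeta(u^\circ)\le5$. By Lemma 1(b), $\Phi_\zeta(u)\le8$.

(B) Work inside the hyperplane $u_2=g$. Its subset $\{|u_i|\le2R_1,\ i\ne2\}$ has diameter at most $D=4\sqrt d\,R_1$. Let $o$ minimize $F$ on this subset. If $F(o)\ge j-1$, then $a_{\pi(o)}\ge j-1$ on the subset, and one parameter suffices.

Otherwise, for $u\in E_{g,j}$, let $\bar u$ be its projection onto $\{F\le j-1\}$ within the hyperplane. The component of $\pi(\bar u)$ along the hyperplane points in the direction $u-\bar u$. Its length is at most $t+2$, by monotonicity of $\pi$. Also $|\bar u-o|\le D$. Hence the ray from $\bar u$ through $u$ meets the sphere of radius $2D$ about $o$ at a point $\bar u+v$ with $|v|\ge D$.

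Partition this sphere into $C(D/\gamma)^{d-2}$ pieces of diameter at most $\gamma=\sqrt{D/(t+2)}$. For each piece that is hit, choose one representative $u_*\in E_{g,j}$ and put $\pi(\bar u_*)$ in $Z_{g,j}$.

Suppose $u$ and $u_*$ hit the same piece. Both the projection and the identity minus the projection are nonexpansive, so $|\bar u-\bar u_*|\le\gamma$ and $|v-v_*|\le\gamma$. Therefore

$$v_*\cdot(u-\bar u_*)=(v_*-v)\cdot(\bar u-\bar u_*)+v\cdot(\bar u-\bar u_*)+v_*\cdot(u-\bar u)\ge-\gamma^2 .$$

Here the second term is nonnegative by the projection property, and the third is nonnegative because $\gamma\le D$ implies $v_*\cdot v\ge0$. It follows that $a_{\pi(\bar u_*)}(u)\ge j-1-(t+2)\gamma^2/D=j-2$, as required. □

The second lemma says that $F$ is almost affine in the direction of a typical sample from the fitted law.

**Lemma 4.** *Fix $u$ and $\eta>0$. Let $h=\pi(u)$, draw $w\sim\mu_h$, and put $\xi=w-u+h$. Then $\mathbb E\xi=0$, and with probability at least $1-4d\eta$,*

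$$\Phi_h(u+\alpha\xi)\le1\quad\text{for all }|\alpha|\le2\eta. \tag{1}$$

*Proof.* The mean of $\mu_h$ is $u-h$ by Lemma 1(a). Writing a competing parameter as $h+k$ gives, for every fixed $z$,

$$\Phi_h(u+z)=\max_k\big\{k\cdot z-\log\mathbb Ee^{k\cdot\xi}-\tfrac12|k|^2\big\}.$$

Define the seminorm $\|k\|=\mathbb E|k\cdot\xi|$. By Jensen's inequality,

$$e^{\|k\|/2}\le\mathbb Ee^{(k\cdot\xi)_+}\le1+\mathbb Ee^{k\cdot\xi}\le2\,\mathbb Ee^{k\cdot\xi}.$$

Thus $\Phi_h(u+z)\le\log2$ whenever $k\cdot z\le\|k\|/2$ for all $k$.

Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it modulo the kernel of $\|\cdot\|$, to which $\xi$ is almost surely orthogonal, and call the basis $(k_i)$. Then $|k\cdot\xi|\le\|k\|V$ for all $k$, where $V=\sum_i|k_i\cdot\xi|$ has mean at most $d$. So (1) holds when $V\le1/(4\eta)$, and Markov's inequality completes the proof. □

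*Proof of Theorem 1.* Define

$$M=\log(e\kappa_2)\prod_{i\ge3}\kappa_i^{1/2}\ \text{ under (A)},\qquad M=\log(e\kappa_1)\,\kappa_1^{(d-2)/4}\ \text{ under (B)}.$$

Fix $t\ge6+\sqrt{\log M}$, and fix the sets $Z_{g,j}$ of Lemma 3. Note that $N\log(eR_2)\le Ct^dM$. Let $\mathcal B$ be the set of $u$ in the box with $t\le|\pi(u)|<t+1$. We will show that

$$\mu(\mathcal B)\le Ct^CM\,e^{-(t-6)^2}. \tag{2}$$

**Step 1: the auxiliary sample.** For $u\in\mathcal B$, define $h,w,\xi$ as in Lemma 4. Then

$$\ell_w(h)=F(u)-\tfrac12|h|^2+h\cdot\xi. \tag{3}$$

We have $\mathbb E(1-h\cdot\xi)_+\ge1$, whereas $\sum_{r\ge1}r/(2r^3)<1$. So for some integer $r\ge1$, the event

$$1-r\le h\cdot\xi<2-r \tag{4}$$

has probability at least $\beta=1/(2r^3)$. Let $\mathcal B_r$ be the set of $u\in\mathcal B$ for which $r$ is the least such integer. Fix $r$, and put

$$\eta=\frac{\beta}{16d},\qquad\Delta=18+r+\frac9\eta+(t+7)^2,\qquad\Delta_l=\Delta+1+\log\frac{16N(l+1)^2}{\beta}\quad(l\ge0).$$

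Call a level $j$ *active* for $(w,g)$ if $a_\zeta(w)\ge j-\Delta$ for some $\zeta\in Z_{g,j}$. Active levels are at most $F(w)+\Delta$. Let $J_g(w)$ be the highest one, or $-\infty$ if there is none.

For each integer $l\ge0$, let $g_l(u)$ be $u_2$ rounded toward zero to a multiple of $2^{1-l}R_2$. In particular $g_0(u)=0$. Consider the event

$$J_{g_l(u)}(w)\le F(u)+\Delta_l\quad\text{for all }l\ge0. \tag{5}$$

On (4) we have $\ell_w(h)\le F(u)+1$. A parameter $\zeta$ that makes $j$ active therefore satisfies $\ell_w(\zeta)-\ell_w(h)\ge j-\Delta-F(u)-1$. The exponential of the left side has mean one under $\mu_h$. Hence the probability that (4) holds and (5) fails is at most

$$\sum_{l\ge0}\ \sum_{j>F(u)+\Delta_l}Ne^{F(u)+\Delta+1-j}\le\sum_{l\ge0}\frac{\beta}{8(l+1)^2}\le\frac\beta4 .$$

Call $(u,w)$ *good* if $u\in\mathcal B_r$ and (1), (4) and (5) all hold. By Lemma 4, for each $u\in\mathcal B_r$ the good values of $w$ have $\mu_h$-probability at least $\beta/2$.

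**Step 2: moving to a hyperplane.** Fix a good pair. Put

$$\omega=1+\max_{i\ne2}\frac{|w_i|}{R_i},\qquad\eta_w=\frac{\eta}{(t+2)\omega}.$$

For $i\ne2$ we have $|\xi_i|\le(t+2)\omega R_i$. Let $l\ge0$ be the least integer with

$$2^{1-l}R_2\le\eta_w\max(1,|\xi_2|), \tag{6}$$

and let $g=g_l(u)$. If $|\xi_2|\ge1$, put $z=\frac{g-u_2}{\xi_2}\,\xi$. Otherwise let $z$ be $g-u_2$ times the second coordinate vector. In both cases,

$$u_2+z_2=g,\qquad|z_i|\le R_i\ \ (i\ne2),\qquad|h\cdot z|\le\tfrac12,\qquad\Phi_h(u+2z)\le1 .$$

In the first case the last two bounds follow from (4) and (1). In the second they follow from $|z|\le\eta_w$ and Lemma 1(b).

Since $\Phi_h(u)=0$, convexity gives $\Phi_h(u+z)\le\frac12$. Consequently $|F(u+z)-F(u)|\le1$ and $|\pi(u+z)|\le t+2$. So $u+z\in E_{g,j}$ for an integer $j$ with $F(u)-2<j\le F(u)+1$. Choose $\zeta\in Z_{g,j}$ with $\Phi_\zeta(u+z)\le8$.

The function $f=\Phi_\zeta-\Phi_h$ is affine, with $f(u+z)\le8$ and $f(u+2z)\ge-1$. Thus

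$$\Phi_\zeta(u)=f(u)\le17,\qquad\text{and hence}\quad|\zeta-h|\le6. \tag{7}$$

**Step 3: given $w$, few parameters $\zeta$ can occur.** By (1), $f(u\pm2\eta\xi)\ge-1$. Together with (7), this gives $|(\zeta-h)\cdot\xi|\le9/\eta$. Therefore

$$a_\zeta(w)=a_\zeta(u)+\zeta\cdot\xi-\zeta\cdot h\ge j-\Delta ,$$

so $j$ is active for $(w,g)$. By (5), $J_g(w)-\Delta_l-2\le j\le J_g(w)$.

Now hold $w$ fixed and let $u$ vary. The choices made in Step 2 are limited as follows.

- The index $l$ is at most $l_w=\lceil\log_2(2R_2/\eta_w)\rceil$.
- Given $l$, there are at most $Ct/\eta_w$ values of $g$. This is clear for $l=0$. For $l\ge1$, minimality in (6) gives $|g-w_2|\le2^{1-l}R_2\,(1+2(t+2)/\eta_w)$.
- Given $l$ and $g$, there are at most $\Delta_{l_w}+3$ values of $j$.
- Given $g$ and $j$, there are at most $N$ values of $\zeta$.

We have $l_w+1\le C\log(eR_2)\log(ert\omega)$. Since $\log M\le t^2$, we also have $\Delta_{l_w}\le C(r^3+t^2+\log\omega)$. Hence $\zeta$ belongs to a set $Z(w)$ that does not depend on $u$ and satisfies

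$$|Z(w)|\le C(rt)^CM\,\omega^2 .$$

**Step 4: changing the order of integration.** For a good pair, (3), (4) and (7) give

$$\ell_w(h)\le\ell_u(\zeta)+19-r-\tfrac12|\zeta|^2-\tfrac12|h|^2\le\ell_u(\zeta)+19-r-(t-6)^2 .$$

For fixed $w$, bound $e^{\ell_u(\zeta)}$ by its sum over $Z(w)$. Each term integrates to one against $\mu(du)$. Therefore

$$\frac\beta2\,\mu(\mathcal B_r)\le\iint_{\text{good}}e^{\ell_w(\pi(u))}\,\mu(du)\,\mu(dw)\le C(rt)^CMe^{-r-(t-6)^2}\int\omega^2\,\mu(dw).$$

The last integral is at most $2+2d$. Summing over $r$ proves (2).

Finally, sum (2) over $t=t_0,t_0+1,\dots$, where $t_0=6+\sqrt{\log M}+c$. For these $t$ we have $(t-6)^2-\log M\ge c(t-6)$. So the sum is at most $\varepsilon/2$ once $c=c(d,\varepsilon)$ is large enough. For the better of the choices (A) and (B), $\sqrt{\log M}\le\sqrt{L_+}+C$. □

### 3.2. Lower Bounds for the Parameters

We now construct sums of independent features on which the idealized estimator is inaccurate. The factor $1/(2L_-)$ in the next statement leaves room to rescale these examples for hybrid estimators.

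**Theorem 2** (Lower bound on the parameter error). *There is a constant $L_0=L_0(d)\ge1$ with the following property. If $L_-\ge L_0$, then for every $n\ge1$ there is a sum $U$ of $n$ i.i.d. finitely supported vectors such that*

$$\operatorname{var}U\preceq\frac{\operatorname{diag}(\boldsymbol\kappa)}{2L_-}\qquad\text{and}\qquad\mathbb P\big(\rho(U)\ge\sqrt{L_-}-C\big)\ge\frac13 .$$

The examples have $K$ types of rare input, and with constant probability the sample contains exactly one rare input. Favoring the observed type earns about $\log K$ in log-likelihood. A second, still rarer, class of inputs ensures that this reward is available only at distance $\sqrt{\log K}$ from the truth. The following lemma reduces the construction to geometry.

**Lemma 5.** *Let $K\ge11$. Suppose that unit vectors $m_1,\dots,m_K$ and vectors $s_1,\dots,s_K$ satisfy*

$$m_k\cdot s_k=1,\qquad m_k\cdot s_{k'}\le\min\{1/\log K,\ m_k\cdot m_{k'}\}\quad(k\ne k'). \tag{8}$$

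*Let $\sigma_i=\max_k|s_{k,i}|$. For every $n$ there is a sum $U$ of $n$ i.i.d. finitely supported vectors with*

$$\operatorname{var}U_i\le C\sigma_i^2\log K+\frac{2\log^3K}{K}\qquad\text{and}\qquad\mathbb P\big(\rho(U)\ge\sqrt{\log K}-4\big)\ge\frac13 .$$

*Proof.* Put $t=\sqrt{\log K}$ and $q=1/(n+1)$. Each summand takes the value

- $0$ with probability $1-q$;
- $v_k=ts_k$ with probability $q(1-1/K)/K$, for each $k$;
- $\bar v_k=t^3(s_k-m_k)$ with probability $q/K^2$, for each $k$.

Then $\operatorname{var}U_i\le t^2\sigma_i^2+t^6(\sigma_i+1)^2/K$, which gives the variance bound.

The probability of no rare summand and the probability of exactly one are both $(n/(n+1))^n\ge1/e$. So $U$ equals some $v_k$ with probability at least $(1-1/K)/e\ge\frac13$. For the same reason,

$$\Lambda(h)\ge-1\qquad\text{and}\qquad\Lambda(h)\ge h\cdot\bar v_k-1-2t^2 .$$

Averaging these bounds with weights $1-t^{-2}$ and $t^{-2}$ gives $\Lambda(h)\ge h\cdot(v_k-tm_k)-3$. Thus, for every $h$,

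$$a_h(v_k)\le\tfrac12t^2+3-\tfrac12|h-tm_k|^2 .$$

Now take $h=tm_k$. By (8), $h\cdot v_k=\log K$, $h\cdot v_{k'}\le1$ for $k'\ne k$, and $h\cdot\bar v_{k'}\le0$ for all $k'$. Hence $\Lambda(h)\le n\log(1+eq)\le3$, so $F(v_k)\ge\frac12t^2-3$. Comparing the two bounds yields $|\pi(v_k)-tm_k|^2\le12$. □

*Proof of Theorem 2.* Write $L=L_-$, assumed large, and let $d'$ attain the maximum in its definition. It suffices to find a system satisfying (8) with

$$L-C\log L\le\log K\le L\qquad\text{and}\qquad\sigma_i^2\le C\kappa_i/L^3\ \text{ for all }i. \tag{9}$$

Indeed, Lemma 5 then gives $\operatorname{var}U_i\le C\kappa_i/L^2$, and we always have $\operatorname{var}U\preceq d\operatorname{diag}(\operatorname{var}U_i)$. In both cases below, unlisted coordinates are zero.

**Case 1: $\kappa_{d'}\ge L^3$.** We place the points on a quadratic cone, at several scales. Let

$$b=\lfloor(\kappa_{d'}/L^3)^{1/4}\rfloor,\qquad H=1+\lfloor\log_{16}(\kappa_2/\kappa_{d'})\rfloor .$$

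Index the system by $l\in\{1,\dots,H\}$ and $c\in\{b+1,\dots,2b\}^{d'-2}$, so that $K=Hb^{d'-2}$. Define

$$\tilde m_{l,c}=\big(-4^{-l}b,\ -4^{l-H}|c|^2/b,\ 2c\big),\qquad\tilde s_{l,c}=\big(4^l(|c|^2-1)/b,\ 4^{H-l}b,\ c\big).$$

With $\nu=l'-l$, we have

$$\tilde m_{l,c}\cdot\tilde s_{l',c'}=4^\nu-|2^\nu c'-2^{-\nu}c|^2 .$$

If $\nu=0$, this equals 1 for $c=c'$ and is nonpositive otherwise. If $\nu\ne0$, each coordinate of $2^\nu c'-2^{-\nu}c$ has absolute value at least $2^{|\nu|}(b+1-b/2)$, so the inner product is again nonpositive.

All the vectors $\tilde m$ have the same sign pattern, so their mutual inner products are nonnegative. Hence $m=\tilde m/|\tilde m|$ and $s=|\tilde m|\,\tilde s$ satisfy (8).

Since $|\tilde m|\le Cb$, we get $\sigma_1,\sigma_2\le C4^Hb^2$ and $\sigma_i\le Cb^2$ for $3\le i\le d'$. This gives the second part of (9). The first part follows from the definition of $b$ and from $H\le\log(e\kappa_2)\le CLH$.

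**Case 2: $\kappa_{d'}<L^3$.** Now $\log\log\kappa_2\ge L-C\log L$, and we place the points on a parabola. Let $K=\lfloor(\log\kappa_2)/L\rfloor$ and $b=2\log K$. For $1\le k\le K$, put

$$s_k=(b^k,\ b^{2k},\ 0),\qquad m_k=\Big(2b^{-k},\ -b^{-2k},\ \sqrt{1-4b^{-2k}-b^{-4k}}\Big).$$

Then $m_k\cdot s_{k'}=2y-y^2$ with $y=b^{k'-k}$. This equals 1 for $k'=k$ and is at most $2/b=1/\log K$ otherwise. Also $m_k\cdot m_{k'}\ge\frac12$, so (8) holds.

For large $L$ we have $\sigma_1^2,\sigma_2^2\le(2L)^{4K}\le\sqrt{\kappa_2}\le\kappa_2/L^3$, and the other $\sigma_i$ vanish. This proves (9). □

### 3.3. Bounds for the Risk

We can now return to the actual estimators and state our main result.

**Theorem 3** (Worst-case estimation error). *There is a constant $C=C(d,B,\delta)$ such that for all $\boldsymbol\kappa$, all $\lambda\in[0,1]$ and all $n\ge C\log^3\kappa_2$,*

$$\sqrt{\lambda L_-}-C\ \le\ \mathcal W_\lambda(n,\boldsymbol\kappa)\ \le\ \sqrt{\lambda L_+}+C .$$

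The conditional model affects the bounds only through $d$ and the constant $C$. The reason is that its log-likelihood is nearly quadratic on the relevant scale. The input likelihood may be far from quadratic, so the proof never expands it.

*Proof.* Fix $\tau\in\mathcal T(\boldsymbol\kappa)$, and put

$$T=\sqrt n\,\hat{\mathbb E}\tau,\qquad G=\sqrt n\,\hat{\mathbb E}\psi,\qquad s=\log\kappa_2 .$$

We claim that for any fixed $\varepsilon>0$, with probability at least $1-\varepsilon$,

$$\big|\mathcal E_\lambda-\sqrt\lambda\,\rho(\sqrt\lambda\,T)\big|\le C. \tag{10}$$

In proving the claim, $\Lambda$, $\ell$ and $F$ refer to the law of $T$. Write $h=\sqrt n\,\theta$, and define

$$q_x(h)=n\log\mathbb E\big[e^{h\cdot\psi/\sqrt n}\mid X=x\big],\qquad\Gamma_x=\operatorname{var}(\psi\mid X=x).$$

Because $\psi$ is bounded and conditionally centered,

$$0\le q_x(h)\le C|h|^2,\qquad\big|q_x(h)-\tfrac12h^\top\Gamma_xh\big|\le C|h|^3/\sqrt n. \tag{11}$$

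Let $P_h$ be the law of a single input tilted by $e^{h\cdot\tau/\sqrt n}$, and let $Q(h)=n\log\mathbb E_{P_h}e^{q_X(h)/n}$. Up to an additive constant, $n$ times the hybrid criterion is the concave function

$$\Psi(h)=h\cdot G+\lambda\ell_T(h)-\lambda Q(h)-(1-\lambda)\hat{\mathbb E}q_X(h).$$

We compare it with the 1-strongly concave function

$$\Psi_0(h)=h\cdot G+\lambda\ell_T(h)-\tfrac12|h|^2 .$$

By Chebyshev's inequality and Lemma 2, with probability at least $1-\varepsilon$ we have

$$|G|\le C,\qquad\|\hat{\mathbb E}\Gamma_X-I\|\le C/\sqrt n,\qquad F(T)\le Cs .$$

We work on this event.

Let $\mathrm{TV}(h)$ be the total variation distance between $P_h$ and $P_0$. Their squared Hellinger affinity is at most $1-\mathrm{TV}(h)^2$, which gives $\Lambda(h)-2\Lambda(h/2)\ge n\,\mathrm{TV}(h)^2$. Hence

$$\ell_T(h)\le2\ell_T(h/2)-n\,\mathrm{TV}(h)^2\le2F(T)+\tfrac14|h|^2-n\,\mathrm{TV}(h)^2 .$$

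Let $h_0$ maximize $\Psi_0$, and let $S=\{h:\Psi_0(h)\ge\Psi_0(h_0)-1\}$. Since $\Psi_0(0)=0$, we have $\Psi_0\ge-1$ on $S$. The last display then implies

$$|h|^2+\lambda n\,\mathrm{TV}(h)^2\le Cs\qquad\text{for }h\in S. \tag{12}$$

By (11) and Hoeffding's lemma,

$$|Q(h)-\mathbb Eq_X(h)|\le C|h|^2\,\mathrm{TV}(h)+C|h|^4/n .$$

Combining this with (11) and (12) gives $|\Psi-\Psi_0|\le Cs^{3/2}/\sqrt n\le\frac14$ on $S$, by the assumption on $n$.

Thus $\Psi$ is smaller on the boundary of $S$ than at $h_0$. By concavity, it attains its maximum, and every maximizer $\hat h$ lies in $S$. Strong concavity of $\Psi_0$ gives $|\hat h-h_0|\le\sqrt2$.

Deleting the term $h\cdot G$ from $\Psi_0$ moves its maximizer by at most $|G|$. The substitution $h=\sqrt\lambda\,h'$ shows that the resulting maximizer has norm $\sqrt\lambda\,\rho(\sqrt\lambda\,T)$, a formula that is also valid at $\lambda=0$. Finally, (11) and (12) give $\mathcal E_\lambda^2=2\,\mathbb E_Xq_X(\hat h)=|\hat h|^2+O(1)$. This proves (10).

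For the upper bound, apply Theorem 1 to $U=\sqrt\lambda\,T$, whose variance is $\lambda\operatorname{var}\tau$. Take $\varepsilon=\delta/2$ both there and in (10).

The lower bound is trivial if $\lambda L_-\le L_0$. Otherwise $L_-\ge L_0$ and $\lambda L_-\ge1$. Since $X$ has no atoms, we can choose $\tau$ so that $\tau(X)$ is distributed as $\sqrt{n/\lambda}$ times a summand from Theorem 2. Then $\sqrt\lambda\,T$ has the law of $U$, and

$$I+\operatorname{var}\tau=I+\lambda^{-1}\operatorname{var}U\preceq I+\tfrac12\operatorname{diag}(\boldsymbol\kappa)\preceq\operatorname{diag}(\boldsymbol\kappa).$$

So $\tau\in\mathcal T(\boldsymbol\kappa)$. Using (10) with $\varepsilon=\frac1{20}$, we obtain $\mathcal E_\lambda\ge\sqrt{\lambda L_-}-C$ with probability at least $\frac13-\frac1{20}>\delta$. □

### 3.4. Comparing Estimators

The following corollaries assume the condition on $n$ from Theorem 3. Their baseline is the discriminative estimator, for which $\mathcal W_0\le C$.

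**Corollary 1** (Generative versus discriminative). *If $\kappa_1=\dots=\kappa_d=\kappa$, then*

$$\mathcal W_\lambda=\tfrac12\sqrt{\lambda(d-2)\log\kappa}+O(1).$$

*In particular, as $\kappa\to\infty$, the worst-case $(1-\delta)$-quantile of the generative estimator's excess log-loss is $\big(\frac{d-2}{8}+o(1)\big)\frac{\log\kappa}{n}$.*

*Proof.* Apply Theorem 3, noting that $L_+\le\frac{d-2}{4}\log\kappa\le L_-$. □

**Corollary 2** (Unequal gains). *Up to factors depending only on $d$, $B$ and $\delta$,*

$$1+\mathcal W_\lambda^2\ \asymp\ 1+\lambda\big(\log\kappa_3+\log\log(e\kappa_2)\big).$$

*If $\kappa_3$ is bounded, then $\mathcal W_\lambda=\sqrt{\lambda\log\log(e\kappa_2)}+O(1)$.*

*Proof.* We have $L_-\ge\frac14\log\kappa_3+\log\log(e\kappa_2)$ and $L_+\le\frac{d-2}{2}\log\kappa_3+\log\log(e\kappa_2)$. □

In any fixed dimension, then, an input model that is highly informative about a single linear combination of the parameters is safe up to a constant. Two such combinations already allow an unbounded loss, although it grows very slowly.

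**Corollary 3** (Safe hybrids). *Along any sequence of problems with fixed $d$, $B$ and $\delta$, the quantity $\mathcal W_\lambda$ is bounded if and only if*

$$\lambda=O\Big(\frac1{\log\kappa_3+\log\log(e\kappa_2)}\Big).$$

*Proof.* This is immediate from Corollary 2. □

A safe weight can retain almost all of the asymptotic benefit of generative training, as the following example shows.

**Example** Suppose that $\operatorname{var}\tau=\gamma I$, so that every gain equals $\kappa=1+\gamma\ge3$. With $\tau$ centered, the hybrid score is $\psi+\lambda\tau$. The sandwich formula gives the asymptotic variance $(1+\lambda^2\gamma)(1+\lambda\gamma)^{-2}I$. Its ratio to the generative variance $I/\kappa$ is

$$1+\frac{\gamma(1-\lambda)^2}{(1+\lambda\gamma)^2}\le1+\frac1{\lambda^2\gamma}.$$

For $\lambda=1/\log\kappa$, this ratio tends to one as $\kappa\to\infty$, while $\mathcal W_\lambda$ remains bounded.

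## 4. Discussion and Extensions

Our results are consistent with the asymptotic ordering of Liang and Jordan (2008). Their theorem fixes the completion and lets $n$ grow, whereas our worst completion depends on $n$. Theorem 3 measures how far their ordering is from being uniform. The unfavorable completions have large input features that occur about once per sample. Moment conditions such as those of Kakade et al. (2010) exclude them, and we do not claim that they explain the tagging experiment mentioned in Section 1.

Ng and Jordan (2002) established a small-sample advantage for Naive Bayes, and Liang and Jordan expected globally normalized models to share the advantages of being generative. Corollary 1 shows that correct specification alone does not deliver this at finite sample sizes. Hybrid estimators are usually motivated by misspecification (Bouchard & Triggs, 2004). Corollary 3 gives a reason to use them even when the model is exactly right.

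Two quantitative questions remain open. For general unequal gains we have determined the order of the penalty, but its leading constant only in cases such as equal bounds or bounded $\kappa_3$. We have also held $d$ fixed and have not tracked how the additive constant depends on it.

## 5. Conclusion

We have determined how much a correctly specified input model can harm prediction at a finite sample size. When all gains are at most $\kappa$, the worst-case excess log-loss is $(d-2)\log\kappa/(8n)$ to leading order. In general, its order is set by the second and third gains alone. The penalty is proportional to the weight on the input likelihood, so a weight inversely proportional to the penalty reduces it to the discriminative order $1/n$.
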